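# How Much Sample Diversity Does Differentially Private Fair Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair learning matters most for small demographic groups, and these are the groups that differential privacy (DP) obscures most. Lowy, Gupta and Razaviyayn (2023) gave a DP algorithm that finds approximate stationary points of a loss regularized by exponential Rényi mutual information (ERMI). They assumed that every group makes up a constant fraction $\rho$ of the $n$ samples, and asked what is possible without this assumption. We determine the optimal dependence on $\rho$ when the sensitive attributes are private. For fixed numbers of groups and classes, the minimax squared gradient norm is $\tilde\Theta(1/(\rho\epsilon n))$ for binary classification under demographic parity. With three or more classes, or under equalized odds, it is $\tilde\Theta(1/(\rho^2\epsilon n))$. Both rates hold in every dimension and are attained in polynomial time. The critical size of a minority is therefore about $1/\epsilon$ people in the first case and about $\sqrt{n/\epsilon}$ in the others.

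## 1 Introduction

Training a fair model requires demographic attributes that people may not want disclosed. Jagielski et al. (2019) proposed protecting these attributes with DP. Lowy, Gupta and Razaviyayn (2023), henceforth LGR, developed a convergent stochastic method, DP-FERMI, for this task. It covers any number $k$ of groups and $l$ of classes, under demographic parity or equalized odds. For a model with $d$ parameters, their Theorem 3.4 bounds the *stationarity gap* of the ERMI-regularized objective $\Phi$:
$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2=O\left(\frac{\sqrt{\max(d,kl)\ln(1/\delta)}}{\epsilon n}\right).$$
The smallest group fraction $\rho$ is treated as a constant, and no lower bound is given. LGR leave open what can be achieved when sample diversity fails. Later work improved the rate for general min-max problems (Zhang et al., 2025), but to our knowledge the role of $\rho$ has not been determined. Appendix A discusses further related work.

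**Our Contributions:** We answer this question for LGR's objective and convergence criterion, up to logarithmic factors.

1. *Lower bounds for all private algorithms.* The gap can be $\Omega(1/(\rho^2\epsilon n))$ for non-binary classification and for equalized odds, and $\Omega(1/(\rho\epsilon n))$ for binary demographic parity. The hard models have one parameter. So, under the hypotheses LGR state, their dependence on $\epsilon n$ cannot be improved even for $d=1$.
2. *Matching algorithms.* Both rates are attained, with no dependence on $d$ and no strong concavity assumption. Binary demographic parity is thus strictly easier than the other cases.
3. *Overall diversity does not suffice for equalized odds.* With two groups of equal size, the gap of every private algorithm can grow linearly in $\epsilon n$.

| Reference | Problem | Stationarity gap |
|---|---|---|
| LGR* | ERMI, constant $\rho$ | $\tilde O(\sqrt d/(\epsilon n))$ |
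| Zhang et al. (2025)* | nonconvex-strongly concave min-max | $\tilde O(d^{2/3}/(\epsilon n)^{4/3})$, $\ \Omega(d/(\epsilon n)^2)$ |
| This work | ERMI, demographic parity, $l=2$ | $\tilde\Theta(1/(\rho\epsilon n))$ |
| This work | ERMI, $l\ge3$ or equalized odds | $\tilde\Theta(1/(\rho^2\epsilon n))$ |

Table 1: Rates for fixed $k$ and $l$. The bounds of Zhang et al. on the gradient norm have been squared. Starred algorithms protect all features, and their constants depend on a strong concavity modulus.

## 2 Problem Setting and Preliminaries

A data set $Z=\{(x_i,s_i,y_i)\}_{i=1}^n$ has public features $x_i$, public labels $y_i\in[l]$ and sensitive attributes $s_i\in[k]$, where $k,l\ge2$. A model with parameter $\theta\in\mathbb R^d$ predicts class $j$ with probability $\mathcal F_j(x,\theta)>0$. Write
$$p_r=\frac{|\{i:s_i=r\}|}{n},\qquad a_{rj}(\theta)=\frac1n\sum_{i:s_i=r}\mathcal F_j(x_i,\theta),\qquad q_j=\sum_ra_{rj},\qquad \pi_{rj}=\frac{a_{rj}}{q_j}.$$
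The class frequencies $q_j$ are public. For demographic parity, the ERMI regularizer (Lowy et al., 2022) is
$$R=\sum_{r,j}\frac{a_{rj}^2}{p_rq_j}-1=\sum_{r,j}\frac{(a_{rj}-p_rq_j)^2}{p_rq_j}\in[0,l-1],\tag{1}$$
with gradient
$$\nabla R=\sum_{r,j}\frac{2\pi_{rj}\nabla a_{rj}-\pi_{rj}^2\nabla q_j}{p_r}.\tag{2}$$
For equalized odds, $R=\sum_y\nu_yR^{(y)}$. Here $\nu_y$ is the fraction of samples with label $y$, and $R^{(y)}$ is (1) computed on those samples. In both cases the objective is
$$\Phi=\mathcal L+\lambda R,\qquad \mathcal L(\theta)=\frac1n\sum_i\ell(\theta,x_i,y_i),\qquad\lambda>0.$$

**Definition 2.1 (Diversity).** Let $\rho\ge1/n$. For demographic parity, $Z$ is *$\rho$-diverse* if $p_r\ge\rho$ for all $r$. For equalized odds, we require this within each label that occurs.

**Definition 2.2 (Privacy).** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal A(Z)\in O]\le e^\epsilon\Pr[\mathcal A(Z')\in O]+\delta$ for all events $O$ and all $Z,Z'$ that differ only in one sensitive attribute.

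We take $0<\epsilon\le1$ throughout. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

**Assumption 2.3.** Each $\mathcal F_j(x,\cdot)$ is $\beta$-smooth. Each $\ell(\cdot,x,y)$ is $G$-Lipschitz and $\beta_\ell$-smooth. The initial point satisfies $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$.

A bounded smooth function is Lipschitz, so these are LGR's regularity conditions. Rescaling $\theta$ and dividing $\Phi$ by $\lambda$ reduces to the case $\beta=\lambda=1$, and divides the gap by $\lambda^2\beta$. We use this normalization in all algorithms and proofs. The notation $\tilde O$ hides powers of logarithms of $n$, $l$, $1/\delta$ and the normalized loss parameters. It hides no dependence on $d$.

## 3 Optimal Rates for Private Fair ERM

### 3.1 Lower Bounds

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following holds. Let $d\ge1$, $\delta\le c\epsilon$, $n$ be even, and $200/(\epsilon n)\le\rho\le1/(4k)$. For either fairness notion, there are a model satisfying Assumption 2.3 with $\ell\equiv0$ and two $\rho$-diverse data sets with this property. Every $(\epsilon,\delta)$-DP algorithm, on one of the two data sets, returns with probability at least $c$ a point with*
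$$\|\nabla\Phi(\hat\theta)\|^2\ge c\lambda^2\beta\cdot\begin{cases}1/(\rho\epsilon n)&\text{for demographic parity with }l=2,\\ 1/(\rho^2\epsilon n)&\text{otherwise.}\end{cases}$$
*This holds even if privacy is required only among $\rho$-diverse data sets.*

The proof is in Appendix B. The idea is to consider a class that is predicted for only about $1/\epsilon$ people, so that its frequency is $h\approx1/(\epsilon n)$. If these people belong to the minority, the class contributes about $h/\rho$ to ERMI. Smoothness allows its frequency to change by a constant factor over a distance $\sqrt h$, which creates a gradient of size $\sqrt h/\rho$. We let two such terms oscillate out of phase. Privacy hides which one belongs to the minority, and no point is nearly stationary for both possibilities.

The theorem also applies to algorithms that protect all features. Its instances meet the hypotheses of LGR's Theorem 3.4. In particular, their dual maximizer $W^*_{rj}=\pi_{rj}/\sqrt{p_r}$ always has norm at most $\sqrt{l/\rho}$.

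There is no conflict with the faster rate of Zhang et al. (2025). Their analysis, like LGR's proof, has constants that depend on the strong concavity modulus of the dual problem. For ERMI this modulus is $2\lambda\min_jq_j$. The stated hypotheses do not bound it from below, and in our instances it is of order $\lambda/(\epsilon n)$.

LGR state their diversity assumption for the overall group fractions. For equalized odds, that is not enough.

**Corollary 3.2.** *Let $k=2$, $\delta\le c\epsilon$, $n$ be even and $\epsilon n\ge1600$. Under equalized odds there is a model for which every $(\epsilon,\delta)$-DP algorithm has gap $\Omega(\lambda^2\beta\,\epsilon n)$ on some data set whose two groups have equal size.*

### 3.2 Matching Algorithms

Formula (2) divides by $q_j$, which may be tiny. We therefore need estimates whose error shrinks with the quantity being estimated. Appendix C constructs a DP mechanism that, at polynomially many adaptively chosen points $\theta$, returns estimates satisfying with high probability
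$$|\sqrt{\hat p_r}-\sqrt{p_r}|\le\tau,\qquad|\sqrt{\hat a_{rj}}-\sqrt{a_{rj}}|\le\tau,\qquad\|\hat v_{rj}-\nabla a_{rj}\|\le\tau(\sqrt{a_{rj}}+\tau),\tag{3}$$
where $1/n\le\tau^2=\tilde O(1/(\epsilon n))$. Within label $y$, the same holds with $\tau/\sqrt{\nu_y}$ in place of $\tau$.

> **Algorithm 1 (any $l$, either fairness notion).** Set $\eta=56\tau l^{3/2}/\rho$, $B=\beta_\ell+19l/\rho$ and $\theta=\theta_0$. Repeat:
>
> 1. Obtain (3). Set $\bar a_{rj}=\max\{0,\sqrt{\hat a_{rj}}-2\tau\}^2$ and $\bar p_r=(\sqrt{\hat p_r}+\tau)^2$.
> 2. Evaluate (2) with $(\bar a_{rj}/q_j,\bar p_r,\hat v_{rj})$ in place of $(\pi_{rj},p_r,\nabla a_{rj})$. For equalized odds, do this within each label, using $\tau/\sqrt{\nu_y}$, and average with weights $\nu_y$. Add $\nabla\mathcal L(\theta)$ to obtain $\hat g$.
> 3. If $\|\hat g\|\le3\eta$, return $\theta$. Otherwise set $\theta\gets\theta-\hat g/B$.

**Theorem 3.3.** *Grant Assumption 2.3 and let $0<\delta\le1/2$. Algorithm 1 is $(\epsilon,\delta)$-DP. For either fairness notion and every $\rho$-diverse data set,*
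$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2=\tilde O\left(\frac{\lambda^2\beta\,l^3}{\rho^2\epsilon n}\right).$$

For fixed $l$, this matches the second case of Theorem 3.1 in $\lambda,\beta,\rho,\epsilon$ and $n$, uniformly in $k$ and $d$.

Binary demographic parity needs a further idea, because the gradient estimates can be just as inaccurate there. However, only one class can be rare, so only one term of (2) is hard to estimate. Near a stationary point this term can be large only if a large loss gradient cancels it. In that situation, a long step on the loss alone decreases the whole objective, however ERMI oscillates along the way.

> **Algorithm 2 (binary demographic parity).** Set $\mu=(100\tau)^2$, $\alpha=\sqrt{\mu/\rho}$, $B=\beta_\ell+38k/\rho$ and $\theta=\theta_0$. The constants $C_1,C_2$ are given in Appendix D.3. Repeat:
>
> 1. Obtain (3), and name the classes so that $q_1\le1/2$. Set $\hat M=\max\{\alpha^2,\max_r(\hat a_{r1}+\mu)/\hat p_r\}$.
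> 2. Evaluate (2) with $((\hat a_{rj}+\mu)/(q_j+\mu),\hat p_r,\hat v_{rj})$ in place of $(\pi_{rj},p_r,\nabla a_{rj})$. Add $\nabla\mathcal L(\theta)$ to obtain $\hat g$.
> 3. If $\|\nabla\mathcal L(\theta)\|^2>C_1\hat M$, set $\theta\gets\theta-\nabla\mathcal L(\theta)/(\beta_\ell+4)$ (a *long step*).
> 4. Otherwise, if $\|\hat g\|>C_2\alpha$, set $\theta\gets\theta-\hat g/B$ (a *short step*).
> 5. Otherwise return $\theta$.

**Theorem 3.4.** *Grant Assumption 2.3, and let $l=2$ and $0<\delta\le1/2$. Algorithm 2 is $(\epsilon,\delta)$-DP. Suppose $\rho\ge(100\tau)^2$, which holds once $\rho\epsilon n$ exceeds a polylogarithm. Then for demographic parity and every $\rho$-diverse data set,*
$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2=\tilde O\left(\frac{\lambda^2\beta}{\rho\epsilon n}\right),$$
*where the constant depends only on $k$ and $\beta_\ell/(\lambda\beta)$.*

Both theorems are proved in Appendices C and D. For fixed $k$ and loss parameters, each algorithm is capped at $O(n)$ iterations.

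**Remark 3.5.** The second factor of $1/\rho$ comes from classes whose log-frequency changes quickly. Suppose that $\|\nabla\ln q_j\|\le\Gamma$ everywhere (within each label, for equalized odds). This holds for softmax models with Lipschitz logits. Then Algorithm 1 with $\eta=(33+16\Gamma)\tau l^{3/2}/\sqrt\rho$ has gap $\tilde O((1+\Gamma)^2l^3/(\rho\epsilon n))$; see Appendix D.2.

## 4 Concluding Remarks

The sample diversity needed for private ERMI optimization depends sharply on the task. Up to logarithms, binary demographic parity needs groups of about $1/\epsilon$ people. Adding a third class, or conditioning on the label, raises this to about $\sqrt{n/\epsilon}$.

Our results have limits. Unlike DP-FERMI, our algorithms use full batches and protect only the sensitive attributes. We have not optimized the logarithms, the dependence on $l$, or the dependence on $k$ in Theorem 3.4. Finally, the lower bounds concern stationarity, which is the criterion LGR analyze. They do not say that a small fairness violation is unattainable.

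# Appendix

## A Additional Discussion of Related Work

**Private fair learning:** Gupta et al. (2024) extend DP-FERMI to decentralized data, and Yaghini et al. (2025) treat rate constraints. Say et al. (2025) and Xue and Yu (2026) analyze post-processing for demographic parity. The negative results of Cummings et al. (2019), Alabi (2019) and Sanyal et al. (2022) concern exact fairness, excess risk and accuracy disparities, respectively.

**Private stationary points:** Arora et al. (2023), Lowy et al. (2024) and Zhang et al. (2025) improve on noisy gradient methods for general losses. The lower bounds in this line of work are of order $d/(\epsilon n)^2$ for the squared gradient, up to logarithms, and do not use ERMI objectives. We use the standard two-point argument with group privacy. The instances are the new part.

**Private query answering:** The mechanism of Appendix C builds on private multiplicative weights (Hardt and Rothblum, 2010). Its independence of $d$ is an idea of Ghazi et al. (2024), who update the weights with noisy vectors and use the result as a gradient oracle. Their error is additive, which is too coarse for rare classes. Ghazi et al. (2025) obtain relative error for a fixed family of scalar queries, using logarithmically many rounds on shrinking subsets. We combine these ideas to get relative error for adaptive vector queries. Charging only the affected individuals, and only when a test fires, follows Kaplan et al. (2021) and Cohen and Lyu (2023). The accounting follows Abadi et al. (2016) and Feldman and Zrnic (2021).

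## B Lower Bounds: Proofs of Theorem 3.1 and Corollary 3.2

### B.1 The Two Data Sets

Take $x_i=i$ and $\ell\equiv0$, so that $\Phi=R$. The model will depend only on the first coordinate $\theta_1$. For demographic parity, use one *block* of $n'=n$ people. For equalized odds, use two blocks of $n'=n/2$ people, with labels 1 and 2. Put $m=\lceil1/\epsilon\rceil$ and $h=m/n'$. Then
$$1/(\epsilon n)\le h\le\rho/50\le1/400.$$

In each block, every group except group 2 has $\lceil\rho n'\rceil$ members, and group 2 has the rest. Within a block, $\rho\le p_1\le2\rho\le1/(2k)$ and $p_2\ge3p_1$. With $\chi_r=1/p_r-1$, this gives
$$\chi_1\ge\max\{3,\,3/(8\rho)\},\qquad0\le\chi_2\le\chi_1/3.$$

Each block has two disjoint sets $I_1,I_2$ of $m$ people. In $Z^0$, the set $I_1$ lies in group 1 and $I_2$ lies in group 2. In $Z^1$ these memberships are exchanged, and nothing else changes. Let $R^0,R^1$ be the two regularizers.

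**Lemma B.1.** *Suppose $\max_b\|\nabla R^b(\theta)\|\ge g$ for all $\theta$, and $\delta\le\epsilon/(16e^8)$. Then for some $b$, an $(\epsilon,\delta)$-DP algorithm run on $Z^b$ has $\|\nabla R^b(\hat\theta)\|\ge g$ with probability at least $1/(4e^8)$.*

*Proof.* Pass from $Z^0$ to $Z^1$ one person at a time, moving $I_2$ before $I_1$. Every intermediate data set is $\rho$-diverse, and there are at most $4m\le8/\epsilon$ changes. By group privacy, the output laws satisfy
$$P_0(O)\le e^8P_1(O)+8e^8\delta/\epsilon\le e^8P_1(O)+1/2.$$
The sets $O_b=\{\|\nabla R^b\|\ge g\}$ cover $\mathbb R^d$. Hence $1\le P_0(O_0)+e^8P_1(O_1)+1/2$. ∎

We evaluate the second form of (1) as follows. A summand of $\mathcal F_j$ shared by the whole block contributes nothing to the vector $(a_{rj}-p_rq_j)_r$. A summand supported in group $r$, with block average $u$, contributes $u(\mathbf e_r-p)$. In the inner product $\langle v,v'\rangle_p=\sum_rv_rv'_r/p_r$,
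$$\langle\mathbf e_r-p,\mathbf e_r-p\rangle_p=\chi_r,\qquad\langle\mathbf e_1-p,\mathbf e_2-p\rangle_p=-1.\tag{4}$$
Also, splitting a class evenly into several classes leaves (1) unchanged. Below, $\phi_1=2+\sin t$, $\phi_2=2+\cos t$, and primes denote derivatives in $t$.

### B.2 Three or More Classes, and Equalized Odds

Let $t=\theta_1/\sqrt h$. For demographic parity with $l\ge3$, set
$$\mathcal F_j(x_i,\theta)=\tfrac h2\phi_j(t)+\tfrac12\mathbf 1\{i\in I_j\},\qquad j=1,2.$$
Split the remaining probability evenly among the other classes. All probabilities are positive and 1-smooth in $\theta$.

For $j=1,2$ we have $q_j=\frac h2(1+\phi_j)$. With $\psi_j=1/(1+\phi_j)$, (4) gives
$$R^0=\tfrac h2(\chi_1\psi_1+\chi_2\psi_2)+J^0,\qquad R^1=\tfrac h2(\chi_2\psi_1+\chi_1\psi_2)+J^1,\tag{5}$$
where
$$J^0=J^1=\frac{h^2(\chi_1+\chi_2-2)}{4(1-q_1-q_2)}.$$
Since $q_1+q_2\le4h$ and $|q_1'+q_2'|\le h$, we have $|(J^b)'|\le h^3\chi_1$.

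For equalized odds with any $l\ge2$, set $\mathcal F_1(x_i,\theta)=\frac h2\phi_y(t)+\frac12\mathbf 1\{i\in I_y\}$ in block $y$, and split the rest evenly. If that block's set $I_y$ lies in group $r$, then
$$R^{(y)}=\frac{h^2\chi_r}4\left(\frac1q+\frac1{1-q}\right),\qquad q=\tfrac h2(1+\phi_y).$$
So $2R^0$ and $2R^1$ have the form (5), again with $|(J^b)'|\le h^3\chi_1$.

Now fix $t$. We have $|\psi_1'|\ge|\cos t|/16$ and $|\psi_2'|\ge|\sin t|/16$, so the larger of the two is at least $1/23$. Choose the data set in which it is multiplied by $\chi_1$. The corresponding right side of (5) has derivative of magnitude at least
$$\frac h2\cdot\frac{\chi_1-\chi_2}{23}-h^3\chi_1\ge\frac{h\chi_1}{70}.$$
Hence $\max_b\|\nabla R^b(\theta)\|\ge\sqrt h\,\chi_1/140$ for both fairness notions. Its square is $\Omega(1/(\rho^2\epsilon n))$, and Lemma B.1 proves the second case of Theorem 3.1.

For Corollary 3.2, take $\rho=200/(\epsilon n)$ and exchange the names of the two groups in block 2. This leaves $R^0$ and $R^1$ unchanged and makes the overall group sizes equal. ∎

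### B.3 Binary Demographic Parity

Let $A$ be the members of group 1 outside $I_1\cup I_2$, and put $\kappa=m/|A|$. Then $4h\le\kappa\le2h/\rho\le1/25$. Now let $t=\theta_1/\sqrt\kappa$, and set $\mathcal F_2=1-\mathcal F_1$ with
$$\mathcal F_1(x_i,\theta)=\tfrac h2(3+\cos t-\sin t)+\tfrac\kappa2\phi_1(t)\mathbf 1\{i\in A\}+\tfrac12\mathbf 1\{i\in I_1\}.$$
These probabilities are positive and 1-smooth, and $q_1=\frac h2(6+\cos t)$. By (4), $R^b=h^2V^b/(4q_1q_2)$, where
$$V^0=\chi_1(\phi_1+1)^2,\qquad V^1=\chi_1\phi_1^2-2\phi_1+\chi_2.$$
Both are at least $\chi_1-2\ge\chi_1/3$, so $R^b\ge h\chi_1/42$.

Let $D_b=(\ln R^b)'$ and $D=\max_b|D_b|$. Differentiating gives
$$D_1-D_0=\cos t\cdot\frac{2(\phi_1/p_1-1/p_2)}{V^1(\phi_1+1)},\qquad D_0=\frac{2\cos t}{\phi_1+1}+\frac{\sin t}{6+\cos t}\cdot\frac{1-2q_1}{1-q_1}.$$
In the first identity, the numerator is at least $4/(3p_1)$ and the denominator is at most $112/(3p_1)$. Hence $|\cos t|\le56D$. The second identity then gives $|\sin t|\le8(D+|\cos t|)\le456D$. Since $|\sin t|+|\cos t|\ge1$, we get $D\ge1/512$. Therefore
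$$\max_b\|\nabla R^b(\theta)\|\ge\frac{h\chi_1}{42\cdot512\sqrt\kappa}=\Omega\big(\sqrt{h/\rho}\big).$$
Lemma B.1 completes the proof of Theorem 3.1. ∎

## C The Estimation Mechanism: Privacy and Accuracy

We prove a statement more general than (3). Let $U$ be a public set with $3\le|U|\le n^2$, and let $S\subseteq U$ be private with $|S|\le n$. A *query* assigns to each $u\in U$ a pair $(f_u,g_u)\in[0,1]\times\mathbb R^d$ with $\|g_u\|^2\le2f_u$. Its value is $(A,V)=\sum_{u\in S}(f_u,g_u)$.

**Theorem C.1.** *Let $\delta,\gamma\in(0,1/2]$. Algorithm 3 answers $Q$ adaptive queries and is $(\epsilon,\delta)$-DP under replacement of one element of $S$. With probability at least $1-\gamma$, all answers satisfy*
$$|\sqrt{\hat A}-\sqrt A|\le E,\qquad\|\hat V-V\|\le E(\sqrt A+E),$$
*where $1\le E^2=O\big(\epsilon^{-1}\ln^2n\,\ln(nQ/\gamma)\ln(1/\delta)\big)$.*

For a sufficiently large absolute constant $C$, put
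$$H=\lfloor\log_2n\rfloor+1,\quad K=256\ln|U|,\quad\sigma=\frac{C\ln n\,\ln(1/\delta)}\epsilon,\quad\Lambda=C\ln\frac{nQ}\gamma,\quad b=\Lambda\sigma.$$

> **Algorithm 3.** Each element has a level, initially 0. Let $U_h$ be the elements currently at level $h$. For each $h<H$, keep weights $w^h_u$, initially $1/|U|$. Given a query, process $h=0,\dots,H-1$ in order:
>
> 1. Set $M_h=b+\sum_{u\in U_h}w^h_uf_u$. For $u\in U_h$, set $c_u=bf_u/M_h$ and $z_u=\sqrt{b/(3M_h)}\,(f_u,g_u)$. Let $D=\sum_{u\in U_h}(\mathbf 1_S(u)-w^h_u)z_u$.
> 2. Run a test that *fires* with probability $1/(1+e^{(2b-\|D\|)/\sigma})$. If it does not fire, go to the next level.
> 3. If it fires, release $y=\Pi(D)+\xi$. Here $\Pi$ projects onto the ball of radius $b$, and $\xi\sim\mathcal N(0,\sigma^2I)$.
> 4. For each $u\in U_h$, multiply $w^h_u$ by $e^{t_u}$, where $t_u=\frac1{16}(\langle y,z_u\rangle/b+c_u/8)$, and charge $c_u$ to $u$. If its total charge at this level is now at least $K$, move $u$ to level $h+1$. Then return to step 1.
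>
> Answer $(\hat A,\hat V)=\sum_{h<H}\sum_{u\in U_h}w^h_u(f_u,g_u)$. Levels, weights and charges persist between queries. Abort if the total number of firings reaches $n$.

By construction, $\|z_u\|^2\le c_u\le1$ and $\sum_{u\in U_h}w^h_uc_u\le b$. There are at most $QH+n$ tests.

*Proof of Theorem C.1.* **Privacy:** Put $\epsilon'=\epsilon/2$ and $\delta'=\delta/3$. A replacement is a deletion followed by an insertion. So it suffices to prove $(\epsilon',\delta')$-DP when $S$ and $S'$ differ in the membership of one element $u$. Let $\kappa=2\ln(1/\delta')/\epsilon'\ge1$. For large $C$,
$$\kappa/\sigma\le1/8,\qquad4\kappa H(K+1)/\sigma^2\le\epsilon'/2.$$

Fix the analyst's randomness. The test outcomes and released vectors then determine all queries, levels, weights and answers. Condition on this history before a test. Let $\zeta=\sqrt{c_u}/\sigma$ if $u\in U_h$, and $\zeta=0$ otherwise. The vectors $D$ under $S$ and $S'$ differ by at most $\sigma\zeta$. Hence the log-odds of firing differ by some $t$ with $|t|\le\zeta$.

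Let $Y$ indicate firing, and let $P$ be its probability under $S$. The log-likelihood ratio of this step is
$$L=tY+\ln(1-P+Pe^{-t})+YL_{\mathrm G},$$
where $L_{\mathrm G}$ is the log-likelihood ratio of the Gaussian release. Since $\Pi$ is nonexpansive, $\mathbb Ee^{\kappa L_{\mathrm G}}\le e^{\kappa(\kappa+1)\zeta^2/2}\le e^{\kappa^2\zeta^2}$. Writing $x=\kappa t$, we get
$$\mathbb Ee^{\kappa L-4\kappa^2\zeta^2Y}\le(1-P+Pe^{-t})^\kappa(1-P+Pe^{x-3x^2})\le\exp\Big(P\big[\kappa(e^{-t}-1)+e^{x-3x^2}-1\big]\Big).$$
We have $|x|\le1/8$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\kappa(e^{-t}-1)\le-x+x^2$ and $e^{x-3x^2}-1\le x-x^2$. So the conditional expectation is at most 1.

The element $u$ is charged at most $K+1$ at each level. Thus $\sum\zeta^2Y\le H(K+1)/\sigma^2$ on every run, where the sum is over all tests. Iterating the conditional bound yields $\mathbb Ee^{\kappa\sum L}\le e^{\kappa\epsilon'/2}$. By Markov's inequality, $\Pr[\sum L>\epsilon']\le\delta'$, which implies $(\epsilon',\delta')$-DP.

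**Accuracy:** Consider the following events at each test:

- it does not fire if $\|D\|\le b$, and it fires if $\|D\|\ge3b$;
- if it fires, then $|\langle\xi,z\rangle|\le b\|z\|/2$ for $z=D$ and for each $z=z_u$.

Each fails with conditional probability at most $2e^{-\Lambda}$. By a union bound, all hold with probability at least $1-\gamma$. Fix such a run.

Let $S_h$ be the elements of $S$ that ever reach level $h$. Define the potential
$$\Psi_h=\sum_{u\in U}w^h_u-\sum_{u\in S_h}(1+\ln w^h_u)\ge0.$$
Its initial value is at most $\max\{1,|S_h|\}\ln|U|$. At a firing on level $h$, we have $\langle y,D\rangle\ge b\|D\|/2\ge b^2/2$ and $|t_u|\le\sqrt{c_u}/8$. Hence $\Psi_h$ decreases by at least
$$\sum_{u\in U_h}\big[(\mathbf 1_S(u)-w^h_u)t_u-w^h_ut_u^2\big]\ge\frac1{16}\Big(\frac b2-\frac b8+\frac18\sum_{u\in S\cap U_h}c_u\Big)-\frac b{64}=\frac1{128}\Big(b+\sum_{u\in S\cap U_h}c_u\Big).$$

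This has two consequences. First, the total charge to $S_h$ at level $h$ is at most $128|S_h|\ln|U|$. So $|S_{h+1}|\le|S_h|/2$, and no element of $S$ reaches level $H$. Second, the number of firings is at most $128(2n+H)\ln|U|/b<n$, so the algorithm does not abort.

When a query is answered, the sets $U_0,\dots,U_{H-1}$ are disjoint and cover $S$. Each is unchanged since its last test, at which $\|D\|\le3b$. Put $\bar b=27Hb$. By the Cauchy–Schwarz inequality,
$$\|(\hat A,\hat V)-(A,V)\|\le\sum_h\sqrt{27bM_h}\le\sqrt{\bar b(\hat A+\bar b)}.$$
If $\hat A\ge\bar b$, use $|\sqrt{\hat A}-\sqrt A|\le|\hat A-A|/\sqrt{\hat A}$. Otherwise use $|\sqrt{\hat A}-\sqrt A|\le|\hat A-A|^{1/2}$. In both cases the result is at most $E:=2\sqrt{\bar b}$. Finally, $\|\hat V-V\|\le\frac E2(\sqrt{\hat A}+\frac E2)\le E(\sqrt A+E)$. ∎

**Deriving (3).** Take $U=[n]\times[k]$ and $S=\{(i,s_i)\}_{i\le n}$. We may assume $k\le n$, since otherwise no data set is $\rho$-diverse. Every nonnegative $B$-smooth function $f$ satisfies
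$$\|\nabla f\|^2\le2Bf,\tag{6}$$
because a gradient step of size $1/B$ lowers it by at least $\|\nabla f\|^2/(2B)$.

So assigning $\mathbf 1\{r'=r\}(\mathcal F_j(x_i,\theta),\nabla\mathcal F_j(x_i,\theta))$ to $(i,r')$ is a valid query, with value $n(a_{rj},\nabla a_{rj})$. Assigning $\mathbf 1\{r'=r\}(1,0)$ gives $np_r$. Dividing the answers by $n$ proves (3) with $\tau=E/\sqrt n$. For label $y$, restrict the queries to that label and divide by $\nu_yn$.

Algorithms 1 and 2 access the sensitive attributes only through this mechanism, so they are $(\epsilon,\delta)$-DP.

## D Algorithms 1 and 2: Utility

### D.1 Preliminaries

We omit the indices $r,j$ when discussing a single term. Note that $a\le\min\{p,q\}$. The function $a$ is $p$-smooth and $q$ is 1-smooth, so (6) gives
$$\|\nabla a\|^2\le2pa,\qquad\|\nabla q\|^2\le2q.\tag{7}$$

**Lemma D.1.** *Let $\mu\ge0$ and $\tilde\pi=(a+\mu)/(q+\mu)$. The Hessian of $(a+\mu)^2/(p(q+\mu))$ has norm at most $19\tilde\pi/p$ almost everywhere. In particular, on $\rho$-diverse data $R$ is $(19l/\rho)$-smooth.*

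*Proof.* The gradient is locally Lipschitz. Its derivative is, almost everywhere,
$$\frac{2\tilde\pi}p\nabla^2a-\frac{\tilde\pi^2}p\nabla^2q+\frac2{p(q+\mu)}(\nabla a-\tilde\pi\nabla q)(\nabla a-\tilde\pi\nabla q)^\top.$$
By (7), its norm is at most $10\tilde\pi+9\tilde\pi^2/p\le19\tilde\pi/p$. For the last claim, take $\mu=0$ and use $\sum_r\pi_{rj}=1$. ∎

**Lemma D.2.** *If $\Psi$ is $B$-smooth and $\|\hat g-\nabla\Psi(\theta)\|\le\frac38\|\hat g\|$, then $\Psi(\theta-\hat g/B)\le\Psi(\theta)-\|\hat g\|^2/(8B)$.*

*Proof.* The change is at most $(-\langle\nabla\Psi,\hat g\rangle+\frac12\|\hat g\|^2)/B$, and $\langle\nabla\Psi,\hat g\rangle\ge\frac58\|\hat g\|^2$. ∎

Below we assume that (3) holds at every iterate, and bound the number of iterations by a quantity that does not involve $\tau$. That bound sets the iteration cap and the number $Q$ of queries. If the cap is exceeded, the mechanism aborts, or a formula is undefined, the algorithm returns $\theta_0$.

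By (2) and (7), $\|\nabla\Phi\|\le G+5l/\rho$ everywhere. Take $\gamma=1/(n(G+5l/\rho)^2)$ in Theorem C.1. The failure of (3) then adds at most $1/n$ to the gap, which both theorems absorb.

### D.2 Proof of Theorem 3.3 and Remark 3.5

Consider demographic parity first. By (3), the ratios $\sqrt{\bar a/a}$ and $\sqrt{p/\bar p}$ lie in $[0,1]$, and
$$1-\sqrt{\bar a/a}\le3\tau/\sqrt a,\qquad1-\sqrt{p/\bar p}\le2\tau/\sqrt p\le2\tau/\sqrt a.$$
So the algorithm underestimates $\pi/p$ with relative error at most $10\tau/\sqrt a$. It underestimates $\pi^2/p$ with relative error at most $16\tau/\sqrt a$.

The vector $\hat v$ has a nonzero coefficient only if $\bar a>0$. In that case $\sqrt a>\tau$, so $\|\hat v-\nabla a\|\le2\tau\sqrt a$. By (7), the error in one term of (2) is therefore at most
$$\frac{\tau\pi}p\Big(20\sqrt{2p}+4\sqrt a+16\sqrt a\,\|\nabla\ln q\|\Big)\le\frac{56\tau\pi}p,\tag{8}$$
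where we used $\sqrt a\,\|\nabla\ln q\|\le\sqrt{2a/q}\le\sqrt2$. Summing over $r$ and $j$ gives $56\tau l/\rho$. For equalized odds, the total is at most $\sum_y\sqrt{\nu_y}\cdot56\tau l/\rho$. In both cases, $\|\hat g-\nabla\Phi\|\le\eta$.

By Lemmas D.1 and D.2, each step lowers $\Phi$ by at least $\eta^2/B$. Since $\tau^2\ge1/n$, the number of steps is at most
$$(\Delta+l)B/\eta^2\le n(1+\Delta)(1+\beta_\ell).$$
The returned point has $\|\nabla\Phi\|\le4\eta$, which proves the theorem.

If $\|\nabla\ln q\|\le\Gamma$, the left side of (8) is at most $(33+16\Gamma)\tau\pi/\sqrt p$. The same argument then proves Remark 3.5. ∎

### D.3 Proof of Theorem 3.4

Here $\lesssim$ and $O(\cdot)$ hide constants that depend only on $k$ and $\beta_\ell$. By hypothesis $\mu\le\rho$, so $\alpha\le1$. Define
$$\tilde a=a+\mu\le2p,\qquad\tilde q=q+\mu,\qquad\tilde\pi=\tilde a/\tilde q,\qquad\tilde R=\sum_{r,j}\frac{\tilde a_{rj}^2}{p_r\tilde q_j}-1.$$
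Then $\pi\le\tilde\pi\le\min\{1,\pi+\mu/\tilde q\}$. The derivative in $\mu$ of each term of $\tilde R$ is $(2\tilde\pi-\tilde\pi^2)/p\in[0,1/\rho]$. Hence
$$R\le\tilde R\le R+2k\alpha^2.\tag{9}$$
We measure progress by $\tilde\Phi=\mathcal L+\tilde R$, which is $B$-smooth by Lemma D.1.

Fix an iterate, with $q_1\le1/2$. Put $m_r=\tilde a_{r1}/p_r$ and $M=\max\{\alpha^2,\max_rm_r\}$. Write $\nabla\tilde R=P-N$, where
$$N=\sum_r\frac{\tilde\pi_{r1}^2}{p_r}\nabla q_1,\qquad P=\sum_{r,j}\frac{2\tilde\pi_{rj}}{p_r}\nabla a_{rj}-\sum_r\frac{\tilde\pi_{r2}^2}{p_r}\nabla q_2.$$
Let $\hat P,\hat N$ be the algorithm's estimates, so that $\hat g=\nabla\mathcal L+\hat P-\hat N$. Let $P^\circ,N^\circ$ be the same expressions with $\pi$ in place of $\tilde\pi$, so that $\nabla R=P^\circ-N^\circ$. The next lemma shows that $P$ is known up to a small absolute error and $N$ up to a small relative error.

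**Lemma D.3.** *We have $M/2\le\hat M\le2M$, and:*

*(a) $\|P\|\lesssim\sqrt M$.*

*(b) $\|\hat P-P\|+\|P^\circ-P\|\lesssim\alpha$.*

*(c) $\hat N=(1+e_1)N$ and $N^\circ=(1-e_2)N$, where $|e_1|\le1/5$ and $|e_1|+|e_2|\lesssim\alpha/\sqrt M$.*

*Proof.* Let $\omega=\tau/\sqrt{\tilde a}\le1/100$. By (3), $\hat a+\mu$ estimates $\tilde a$ with relative error at most $3\omega$. Likewise, $\hat p$ has relative error at most $3\tau/\sqrt p\le4.25\omega$. Hence the estimates of $\tilde a/p$, $\tilde\pi/p$ and $\tilde\pi^2/p$ all have relative error at most $12\omega\le0.12$. This proves the claim about $\hat M$.

Since $\tilde q_2\ge1/2$, we also have $\tilde\pi_{r2}\le2\tilde a_{r2}\le4p_r$.

(a) There are two classes, so $\nabla a_{r2}=-\nabla a_{r1}$. By (7), both have norm at most $p_r\sqrt{2M}$. Summing over $r$ gives $\|\nabla q_2\|\le\sqrt{2M}$. Now use $\tilde\pi\le1$ and $\tilde\pi_{r2}\le4p_r$.

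(b) We have $\|\hat v-\nabla a\|\le2\tau\sqrt p$. So each term of the first sum in $P$ is estimated with error
$$\lesssim(\omega\sqrt{pa}+\tau\sqrt p)/p\lesssim\tau/\sqrt\rho\le\alpha.$$
Each term of the second sum has error $\lesssim\omega\tilde a_{r2}\lesssim\tau$.

Replacing $\tilde\pi$ by $\pi$ changes a term of the first sum by $\lesssim\mu\sqrt{pa}/(p\tilde q)\le\sqrt{\mu/p}\le\alpha$. It changes a term of the second sum by $\lesssim\mu\le\alpha$.

(c) The three vectors are multiples of $\nabla q_1$, with $|e_1|\le0.12$ and $0\le e_2\le1$. This suffices if $M=\alpha^2$. Otherwise $M=\max_rm_r$, and $\Sigma:=\sum_rp_rm_r^2\ge\rho M^2$. The coefficient of $\nabla q_1$ in $N$ is $\Sigma/\tilde q_1^2$. By the Cauchy–Schwarz inequality,
$$|e_1|\le\frac{12\tau}\Sigma\sum_r\sqrt{p_r}\,m_r^{3/2}\le12\tau\sqrt{kM/\Sigma}\lesssim\frac\alpha{\sqrt M}.$$
Since $\pi_{r1}\ge a_{r1}/\tilde q_1$,
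$$e_2\le\frac1\Sigma\sum_r\frac{\tilde a_{r1}^2-a_{r1}^2}{p_r}\le\frac{2k\mu M}\Sigma\le\frac{2k\alpha^2}M\lesssim\frac\alpha{\sqrt M}.\qquad∎$$

**Long steps.** Let $s=1/(\beta_\ell+4)$ and $C_1=8(2k+3)/s$. At any point, write $m_*=\max_ra_{r1}/p_r\le1$. For two classes, (1) gives
$$R=\frac{\sum_ra_{r1}^2/p_r-q_1^2}{q_1(1-q_1)}\le\frac{m_*-q_1}{1-q_1}\le m_*.$$
By (7), each function $\sqrt{a_{r1}/p_r}$ is $(1/\sqrt2)$-Lipschitz. So after a long step from $\theta$, we have $R\le2M+s^2\|\nabla\mathcal L(\theta)\|^2$. Meanwhile, the loss falls by at least $\frac s2\|\nabla\mathcal L(\theta)\|^2$. By (9) and $s\le1/4$, the change in $\tilde\Phi$ is at most
$$-\tfrac s4\|\nabla\mathcal L(\theta)\|^2+(2+2k)M\le-M\le-\alpha^2.$$
The first inequality uses $\|\nabla\mathcal L(\theta)\|^2>C_1\hat M\ge C_1M/2$.

**Short steps.** Suppose no long step is taken, so that $\|\nabla\mathcal L\|\lesssim\sqrt M$. Since $\hat N=\nabla\mathcal L+\hat P-\hat g$, parts (a) and (b) give
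$$\|\hat N\|\le\|\hat g\|+O(\sqrt M).\tag{10}$$
By (c),
$$\|\hat N-N\|=\frac{|e_1|}{1+e_1}\|\hat N\|\le\tfrac14\|\hat g\|+O(\alpha).$$
Together with (b), this yields a constant $C_3\ge1$, depending only on $k$ and $\beta_\ell$, such that
$$\|\hat g-\nabla\tilde\Phi\|\le\tfrac14\|\hat g\|+C_3\alpha.\tag{11}$$
Set $C_2=8C_3$. If $\|\hat g\|>C_2\alpha$, then Lemma D.2 applies, and the short step lowers $\tilde\Phi$ by at least $\alpha^2/B$.

**Termination.** By (9), $\tilde\Phi$ can fall by at most $\Delta+1+2k$ in total. Each step lowers it by at least $\alpha^2/B\gtrsim\tau^2\ge1/n$. So there are $O(n(1+\Delta))$ steps.

At the returned point, $\|\hat g\|\le C_2\alpha$. Then (11) gives $\|\nabla\tilde\Phi\|\lesssim\alpha$, while (10) and (c) give $\|N\|\lesssim\sqrt M$. Therefore
$$\|\nabla\Phi\|\le\|\nabla\tilde\Phi\|+\|P^\circ-P\|+e_2\|N\|\lesssim\alpha.$$
Since $\alpha^2=10^4\tau^2/\rho=\tilde O(1/(\rho\epsilon n))$, the theorem follows. ∎
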